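# STATISTICAL COOLING OUT OF EQUILIBRIUM: A CUBE-ROOT BOUND ON THE NUMBER OF COOLING STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cooling schedule of Aarts and Van Laarhoven lowers the control parameter by an amount determined by the standard deviation of the cost. They bounded its number of steps by $O(H)$, where $H$ is the logarithm of the number of configurations. We study the schedule with standard deviations measured along Markov chains of length $M$, and with a cut-off at the value $\varepsilon\Delta/H$ of the control parameter, where $\Delta$ is the range of the cost. For fixed schedule parameters, symmetric perturbations and $M\ge H^{1/2}$, we prove that with high probability the number of steps is

$$O\big((MH)^{1/3}\ln^{2/3}(e+H^2/M)\big).$$

No equilibrium or mixing assumption is made. For $H^{1/2}\le M\le H^{2-\theta}$, with $\theta>0$ fixed, specially constructed problems attain this bound up to a constant factor. When $M$ is proportional to $H$, the worst case is therefore of order $(H\ln H)^{2/3}$. The results concern the running time and not the quality of the final configuration.

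## 1. Introduction

Many combinatorial optimization problems are too hard to be solved exactly and are attacked with general-purpose heuristics. Statistical cooling, or simulated annealing ¹,²), is among the most widely used. It performs a random walk on the configurations, in which an increase of the cost is accepted with a probability governed by a control parameter $\beta$. Schedules that guarantee convergence to an optimum ³) are too slow for most purposes. Practical schedules let the observed costs decide how fast $\beta$ is lowered.

Aarts and Van Laarhoven ⁴) gave such a schedule together with a bound on its length. After each Markov chain of $M$ rearrangements, $1/\beta$ is raised by a constant divided by the standard deviation of the cost. Their theorem states that the number of steps is $O(H)$, with $H$ the logarithm of the number of configurations. The polynomial running time of their algorithm rests on this bound.

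Much shorter schedules are known when one can sample from the stationary distributions. For integer costs between $0$ and $D$, Štefankovič, Vempala and Vigoda ⁵) construct a schedule of length $O(H^{1/2}\ln D\ln H)$ whose successive stationary distributions are close. Arunachalam et al. ⁶) obtain length $O((H\ln D)^{1/2})$ with constant overlap. Guo et al. ⁷) recently determined, over a broad range of parameters, how many samples are needed to estimate a partition function in this way. Other recent analyses of annealing assume weak Poincaré or transport inequalities ⁸).

On hard problems, chains of polynomial length cannot be expected to supply such samples. Slowly mixing chains can still be analysed, as Liu et al. ⁹) have shown at fixed $\beta$. To our knowledge, however, no general bound below $O(H)$ was known for the schedule of ref. 4 with the standard deviations that it actually measures.

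This paper provides such a bound. We stop the cooling at a value of $\beta$ of order $1/H$, which is the lower limit that the proof in ref. 4 derives from its stop criterion. For every problem with symmetric perturbations and $M\ge H^{1/2}$, the number of steps is then at most of order $(MH)^{1/3}$, up to a logarithmic factor and with high probability. We also show that the bound, including its logarithm, cannot be improved for $H^{1/2}\le M\le H^{2-\theta}$. In particular, the square-root law of the equilibrium theory fails for this schedule.

Section 2 describes the algorithm. Section 3 contains the main tool, an inequality for the fluctuations of the cost that holds far from equilibrium and allows $\beta$ to depend on the past. The bound on the number of steps is proved in sec. 4. Section 5 gives examples and the lower bounds, for which a construction is carried out in the appendix. Conclusions follow in sec. 6.

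## 2. Statistical cooling

### 2.1. *The Markov chains*

A problem consists of a finite configuration space $\mathcal R$, a non-constant cost function $C:\mathcal R\to\mathbb R$, and a symmetric stochastic matrix $P$ of perturbation probabilities. We put

$$H=\ln|\mathcal R|,\qquad \Delta=\max C-\min C,\qquad b=1/\beta . \tag{1}$$

In a rearrangement from configuration $i$, configuration $j$ is proposed with probability $P_{ij}$ and accepted with probability

$$B_{ij}(b)=\exp\big(-b\,(C(j)-C(i))_+\big), \tag{2}$$

where $u_+=\max(u,0)$. The resulting transition matrix $T_b$ satisfies detailed balance with respect to $e^{-bC}$.

The algorithm starts from an arbitrary configuration and an arbitrary value $\beta_0\in(0,\infty]$. Chain $k$ consists of $M$ rearrangements at $b_k=1/\beta_k$. Its successive costs are $c_{k,0},\dots,c_{k,M}$, and chain $k+1$ starts where chain $k$ ends. In ref. 4, $M$ is the largest number of neighbours of a configuration. Our upper bounds do not need this relation.

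### 2.2. *Decrement of the cooling control parameter*

The variance measured along chain $k$ is

$$\sigma_k^2=\frac1M\sum_{t=1}^Mc_{k,t}^2-\Big(\frac1M\sum_{t=1}^Mc_{k,t}\Big)^2=\frac1{2M^2}\sum_{s,t=1}^M(c_{k,t}-c_{k,s})^2 . \tag{3}$$

The decrement rule, eq. (63) of ref. 4, is equivalent to

$$b_{k+1}=b_k+\frac a{\sigma_k},\qquad a=\tfrac13\ln(1+\delta). \tag{4}$$

If $\sigma_k=0$, then $b_{k+1}=\infty$ and no further increase of the cost is accepted. The distance parameter $\delta>0$ is fixed throughout. Unless stated otherwise, all constants depend on $\delta$ only.

### 2.3. *Termination of the algorithm*

The stop criterion of ref. 4 enters the proof given there only through eq. (A13) of that paper, a lower bound of order $1/H$ on the final value of $\beta$. That bound is derived from equilibrium identities, which are not available here. We therefore impose it as a cut-off. For $0<\varepsilon\le1$ we define

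$$\beta_f=\frac{\varepsilon\Delta}{H},\qquad n=\min\{k:\beta_k\le\beta_f\}. \tag{5}$$

(Ref. 4 measures $\varepsilon$ relative to the initial average cost instead of $\Delta$.) At $\beta_f$, the mean cost under the Boltzmann distribution is within $\varepsilon\Delta$ of the optimum. The algorithm performs $nM$ rearrangements, and any additional stop criterion can only reduce this number. In the proofs we let the process continue beyond step $n$.

Since $\sigma_k\le\Delta/2$, eq. (4) gives, for every $x>0$,

$$\#\{k:b_k\Delta<x\}\le1+\frac x{2a}. \tag{6}$$

Taking $x=H/\varepsilon$ we find

$$n\le1+\frac H{2a\varepsilon}. \tag{7}$$

This is the theorem of ref. 4 in the present notation. The largest standard deviation of the run, which appears there in the constant, has been replaced by its a priori bound $\Delta/2$.

## 3. Fluctuations of the cost function

In equilibrium, the variance of the cost equals the rate at which its mean decreases with $b$. A large variance therefore cannot persist, and this is what makes short schedules possible. Out of equilibrium the identity fails, and we need a substitute.

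We use exponential weights, as in Davies' method ¹⁰) for Gaussian estimates of the kind proved for Markov chains by Carne and Varopoulos ¹¹). The outcome is related in spirit to the thermodynamic uncertainty relation ¹²). Caracciolo, Pelissetto and Sokal ¹³) showed that in equilibrium the mean square change of the cost in one rearrangement is $O(\beta^2)$, whatever the perturbations. Our first lemma is a counterpart of this fact that requires no equilibrium.

### 3.1. *A single rearrangement*

We measure $T_b$ in the norm belonging to a different value $b'$. The loss is only of second order in $b'-b$, even if $b$ depends on the configuration.

**Lemma 1**

*Let $b'>0$, $0<\eta\le1$ and $I=\{b\in(0,\infty):|b'-b|\le\eta b\}$. For every function $f\ge0$ on $\mathcal R$,*

$$\sum_ie^{-b'C(i)}\sup_{b\in I}\,(T_bf)(i)^2\le(1+\eta^2)\sum_ie^{-b'C(i)}f(i)^2 . \tag{8}$$

*Proof*

Put $w=e^{-b'C}$, $z=1+\eta^2$ and

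$$\varphi_b(i,j)=B_{ij}(b)f(j)+(1-B_{ij}(b))f(i).$$

Then $(T_bf)(i)=\sum_jP_{ij}\varphi_b(i,j)$, and by Jensen's inequality

$$\sup_{b\in I}(T_bf)(i)^2\le\sum_jP_{ij}\sup_{b\in I}\varphi_b(i,j)^2 .$$

Since $P$ is symmetric and stochastic, it suffices to prove for each pair $i,j$ that

$$w(i)\sup_{b\in I}\varphi_b(i,j)^2+w(j)\sup_{b\in I}\varphi_b(j,i)^2\le z\big(w(i)f(i)^2+w(j)f(j)^2\big). \tag{9}$$

We may assume $u=C(j)-C(i)\ge0$. Then $\varphi_b(j,i)=f(i)$ for all $b$. Only one supremum remains, so we may fix $b\in I$. With $p=e^{-bu}$ and $q=e^{-b'u}$, eq. (9) becomes

$$\big((1-p)f(i)+pf(j)\big)^2\le(z-q)f(i)^2+zq\,f(j)^2 .$$

By the Cauchy–Schwarz inequality this follows from $(1-p)^2/(z-q)+p^2/(zq)\le1$. On clearing denominators, the latter condition reads

$$z(p-q)^2\le\eta^2q\,(z-p^2). \tag{10}$$

Because $\sinh(\eta y)\le\eta\sinh y$ for $y\ge0$, we have

$$(p-q)^2=4pq\sinh^2\frac{(b'-b)u}2\le4pq\,\eta^2\sinh^2\frac{bu}2=\eta^2q(1-p)^2 .$$

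Together with $z(1-p)^2\le z(1-p^2)\le z-p^2$ this gives eq. (10). ∎

### 3.2. *A sequence of rearrangements*

**Lemma 2**

*Consider $N$ rearrangements with successive costs $c_0,\dots,c_N$. Let the $t$-th be performed at a value $b^{(t)}$ that may depend arbitrarily on the past. Let $b'_1,\dots,b'_N>0$ be non-random, let $0<\eta\le1$, and let $A$ be the event that $|b'_t-b^{(t)}|\le\eta b^{(t)}<\infty$ for all $t$. Then*

$$\mathrm E\Big\{1_A\exp\Big(\frac12\sum_{t=1}^Nb'_t(c_t-c_{t-1})\Big)\Big\}\le\exp\Big(\frac{H+\eta^2N}2\Big). \tag{11}$$

*Proof*

Let $I_t$ be the set $I$ of lemma 1 for $b'=b'_t$. Define $g_N=1$ and

$$g_{t-1}(i)=e^{-b'_tC(i)/2}\sup_{b\in I_t}T_b\big(e^{b'_tC/2}g_t\big)(i).$$

Lemma 1 gives $\sum_ig_{t-1}(i)^2\le(1+\eta^2)\sum_ig_t(i)^2$. Hence $g_0(i)^2\le|\mathcal R|e^{\eta^2N}$ for every $i$.

Let $X_t$ be the configuration after $t$ rearrangements, and let $A_t$ be the event that $b^{(s)}\in I_s$ for all $s\le t$. By the definition of $g_{t-1}$, the variables

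$$1_{A_t}\exp\Big(\frac12\sum_{s=1}^tb'_s(c_s-c_{s-1})\Big)g_t(X_t)$$

form a supermartingale. Comparing $t=N$ with $t=0$ gives eq. (11). ∎

### 3.3. *A sequence of Markov chains*

**Lemma 3**

*Let $K$ be a positive integer, $x>0$, $J\ge1$ and $0<\eta\le\frac12$. Let $A$ be the event that $xe^{-J}\le b_k\Delta<x$ for $k=0,\dots,K-1$. Then*

$$\mathrm E\Big\{1_A\exp\Big(\frac{2\eta}5\sum_{k<K}b_k\sigma_k\Big)\Big\}\le\exp\Big(\frac{H+x}2+2\eta^2KM+2K+\frac J\eta\Big). \tag{12}$$

*Proof*

Consider the grid of values $(x/\Delta)e^{-J}(1+\eta)^r$, with $r$ an integer and $0\le r\le r^*=\lfloor J/\ln(1+\eta)\rfloor$. Fix a non-decreasing sequence $\tilde b_0,\dots,\tilde b_{K-1}$ of grid values. Let $A'$ be the event that

$$\tilde b_k\le b_k<(1+\eta)\tilde b_k\qquad\text{for all }k<K .$$

Since the $b_k$ increase, the events $A'$ cover $A$. As $\ln(1+\eta)\ge\eta\ln2$, their number is

$$\binom{K+r^*}{K}\le2^{K+r^*}\le2^Ke^{J/\eta}. \tag{13}$$

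Fix also a pair $s_k,t_k\in\{1,\dots,M\}$ for each $k<K$. To the rearrangements of chain $k$ we assign the value $b'=\tilde b_k$, with the following exceptions. If $s_k<t_k$, those numbered $s_k+1,\dots,t_k$ receive $(1+\eta)\tilde b_k$. If $t_k<s_k$, those numbered $t_k+1,\dots,s_k$ receive $(1-\eta)\tilde b_k$.

On $A'$ we have $|b'-b_k|\le2\eta b_k$ throughout chain $k$. Thus lemma 2 applies with $2\eta$ in place of $\eta$ and with $N=KM$. The sum in eq. (11) equals

$$\sum_{k<K}\tilde b_k(c_{k,M}-c_{k,0})+\eta\sum_{k<K}\tilde b_k(c_{k,t_k}-c_{k,s_k}).$$

Summation by parts, with $\tilde b_{-1}=0$, bounds the first term:

$$\sum_{k<K}\tilde b_k(c_{k,M}-c_{k,0})=\sum_{k<K}(\tilde b_k-\tilde b_{k-1})(c_{K-1,M}-c_{k,0})\ge-\tilde b_{K-1}\Delta\ge-x .$$

Writing $\lambda_k=\eta\tilde b_k/2$, we obtain

$$\mathrm E\Big\{1_{A'}\prod_{k<K}e^{\lambda_k(c_{k,t_k}-c_{k,s_k})}\Big\}\le\exp\Big(\frac{H+x}2+2\eta^2KM\Big). \tag{14}$$

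We now average eq. (14) over all choices of the pairs. The function $y\mapsto\cosh(\lambda\sqrt y)$ is convex. By symmetry in $s,t$ and by eq. (3),

$$\frac1{M^2}\sum_{s,t}e^{\lambda_k(c_{k,t}-c_{k,s})}=\frac1{M^2}\sum_{s,t}\cosh\big(\lambda_k(c_{k,t}-c_{k,s})\big)\ge\cosh(\sqrt2\lambda_k\sigma_k).$$

On $A'$ we have $\lambda_k\ge\eta b_k/3$, so the right-hand side is at least $\frac12\exp(\frac25\eta b_k\sigma_k)$. The left-hand side of eq. (12), with $A'$ in place of $A$, is therefore at most $2^K$ times the right-hand side of eq. (14). Summing over the events $A'$ and using eq. (13) completes the proof. ∎

### 3.4. *Long Markov chains*

Lemma 3 deteriorates as $M$ grows. The following simpler estimate does not depend on $M$.

**Lemma 4**

*If $0<b_k<\infty$, there is a variable $Z_k\ge0$, determined by chain $k$, such that*

$$\sigma_k\le c_{k,0}-c_{k,M}+Z_k,\qquad\mathrm E\{e^{b_kZ_k/3}\mid\text{the past before chain }k\}\le e^{3H}. \tag{15}$$

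*Proof*

We condition on the past and drop the index $k$. Detailed balance gives

$$T_b^{\,r}(i,j)\,e^{b(C(j)-C(i))}=T_b^{\,r}(j,i)\le1,$$

so $\mathrm E\,e^{b(c_t-c_s)}\le|\mathcal R|$ whenever $s\le t$. Define $U,V,W\ge0$ by

$$U^2=\frac1M\sum_{t=1}^M(c_t-c_0)_+^2,\qquad V^2=\frac1M\sum_{t=1}^M(c_M-c_t)_+^2,\qquad W=(c_M-c_0)_+,$$

and put $Z=U+V+W$. We have

$$|c_t-c_0|\le(c_t-c_0)_++(c_M-c_t)_++(c_0-c_M)_+ .$$

Hence $\sigma\le U+V+(c_0-c_M)_+=c_0-c_M+Z$. The convexity used in lemma 3 gives

$$e^{bU}\le2\cosh(bU)\le\frac2M\sum_{t=1}^M\big(1+e^{b(c_t-c_0)}\big).$$

Thus $\mathrm E\,e^{bU}\le2(1+|\mathcal R|)\le|\mathcal R|^3$. The same bound holds for $V$ and $W$, and Hölder's inequality finishes the proof. ∎

## 4. Number of steps in the cooling control parameter

An informal count explains the cube root. A swing of the cost by $L\beta$ within $M$ rearrangements requires a bias of order $L/M$, which dissipates an entropy of order $L^2/M$. With such swings, about $L$ chains are needed to halve $\beta$. The entropy available is of order $H$, so that $L^3\lesssim MH$. The precise result is as follows.

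**Theorem 1**

*Consider any problem with symmetric perturbation probabilities, any initial configuration and any $\beta_0$. Let the decrement be given by eqs (3) and (4), and let $n$ be given by eq. (5). There is a constant $c$, depending on $\delta$ only, such that each of the following bounds holds with probability at least $1-|\mathcal R|^{-1}$.*

*(a) If $M\ge H^{1/2}$, then*

$$n\le c\Big\{(MH)^{1/3}\Big(\ln^{2/3}\Big(e+\frac{H^2}M\Big)+\varepsilon^{-1/3}\Big)+\Big(\frac H\varepsilon\Big)^{1/2}\Big\}. \tag{16}$$

*(b) For every $M$,*

$$n\le c\Big\{H\ln\frac e\varepsilon+\Big(\frac H\varepsilon\Big)^{1/2}\Big\}. \tag{17}$$

*Proof*

There are three stages. In (i) we count the steps in one window of values of $b$. In (ii) we add up the windows and obtain (a). In (iii) we prove (b).

(i) For $x\ge H$ and $J\ge1$, let $n(x,J)$ be the number of indices $k$ with $xe^{-J}\le b_k\Delta<x$. We show that, for a sufficiently large constant $c_1$,

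$$\Pr\{n(x,J)>K\}\le e^{-3x},\qquad K=\Big\lceil c_1\big((J^2Mx)^{1/3}+JM^{1/2}+(Jx)^{1/2}\big)\Big\rceil. \tag{18}$$

The indices in question are consecutive, and the first is a stopping time. We condition on the past at that time and renumber the chains from $0$. If $n(x,J)>K$, then $b_0,\dots,b_K$ all lie in the window, and eq. (4) gives

$$\sum_{k<K}\ln\Big(1+\frac a{b_k\sigma_k}\Big)\le J .$$

The function $y\mapsto\ln(1+a/y)$ is convex, and $K\ge J$. Hence

$$\sum_{k<K}b_k\sigma_k\ge\frac{aK}{e^{J/K}-1}\ge\frac{aK^2}{2J}. \tag{19}$$

This convexity step parallels the counting argument of ref. 5.

Choose $\eta=\min\{\frac12,\,aK/(20JM)\}$ and put

$$Y=\frac{\eta aK^2}{10J}=\min\Big\{\frac{aK^2}{20J},\ \frac{a^2K^3}{200J^2M}\Big\}.$$

Then $2\eta^2KM\le Y$. Lemma 3, eq. (19) and Markov's inequality yield

$$\Pr\{n(x,J)>K\}\le\exp(x+2K+J/\eta-Y).$$

For large $c_1$ we have $Y\ge8x$, $Y\ge6K$ and

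$$J/\eta=\max\{2J,\ 20J^2M/(aK)\}\le K .$$

The exponent is then at most $-3x$, which proves eq. (18).

(ii) We first count the steps with $b_k\Delta<H$. If $M\ge H^2$, eq. (6) bounds their number by $O(H)=O((MH)^{1/3})$.

Otherwise, take $J=1+\ln(H/M^{1/2})$. By eq. (6) there are $O(M^{1/2})$ steps with $b_k\Delta<He^{-J}$, and the remaining ones are counted by $n(H,J)$. The inequalities $J\le H/M^{1/2}$ and $M\ge H^{1/2}$ imply, respectively,

$$JM^{1/2}\le(J^2MH)^{1/3},\qquad(JH)^{1/2}\le(J^2MH)^{1/3}.$$

By eq. (18), the number of steps with $b_k\Delta<H$ is therefore $O((J^2MH)^{1/3})$, except with probability $e^{-3H}$. Here $J\le2\ln(e+H^2/M)$.

All later steps before the cut-off are counted by the numbers $n(x_j,1)$, where

$$x_j=e^jH,\qquad 1\le j\le\lceil\ln(1/\varepsilon)\rceil .$$

Except with probability $e^{-3x_j}$ we have

$$n(x_j,1)=O\big((Mx_j)^{1/3}+x_j^{1/2}\big).$$

This follows from eq. (6) if $M\ge x_j^2$, and from eq. (18) otherwise. Summing the geometric series gives eq. (16). Since $e^{-H}\le\frac12$, the total exceptional probability is at most

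$$\sum_{j\ge0}\exp(-3e^jH)\le e^{-H}. \tag{20}$$

(iii) Let $x\ge H$, and renumber as in (i). If $n(x,1)>K$, then $\sum_{k<K}a/\sigma_k\le x/\Delta$. The Cauchy–Schwarz inequality gives $\sum_{k<K}\sigma_k\ge aK^2\Delta/x$.

The differences $c_{k,0}-c_{k,M}$ in eq. (15) telescope to at most $\Delta$. Since $b_k\ge x/(e\Delta)$, it follows that

$$\sum_{k<K}b_kZ_k\ge\frac{aK^2-x}e .$$

Successive applications of lemma 4, followed by Markov's inequality, give

$$\Pr\{n(x,1)>K\}\le\exp\Big(3KH-\frac{aK^2-x}{3e}\Big).$$

This is at most $e^{-3x}$ for $K=\lceil c_2(H+x^{1/2})\rceil$ and a sufficiently large constant $c_2$. We sum over the values $x_j$ and add the $O(H)$ steps with $b_k\Delta<H$. This proves eq. (17), and eq. (20) again bounds the exceptional probability. ∎

The proof yields two extensions. First, the right-hand side of eq. (12) increases with $M$. For $M<H^{1/2}$, eq. (16) therefore holds with $H^{1/2}$ in place of $M$.

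Second, only the inequality $b_{k+1}\ge b_k+a/\sigma_k$ was used. The theorem thus also covers the decrement $\beta_{k+1}=\beta_k\exp(-a\beta_k/\sigma_k)$ of Huang, Romeo and Sangiovanni-Vincentelli ¹⁴).

## 5. Examples

### 5.1. *Two standard rearrangement mechanisms*

Let $\varepsilon$ be fixed, and let $M$ be the number of neighbours of a configuration.

For an arbitrary cost function of $N$ binary variables, changed one at a time, we have $M=N$ and $H=N\ln2$. With high probability, eq. (16) gives $O((N\ln N)^{2/3})$ steps, where eq. (7) gives $O(N)$. The bound on the number of rearrangements falls from $O(N^2)$ to $O(N^{5/3}\ln^{2/3}N)$.

For a traveling salesman problem with $N$ cities and segment reversals, we have $M=N(N-1)/2$ and $H\sim N\ln N$. Ref. 4 bounds the number of rearrangements by $O(N^3\ln N)$. For arbitrary distances, eq. (16) gives with high probability

$$nM=O\big(N^3(\ln N)^{1/3}(\ln\ln N)^{2/3}\big). \tag{21}$$

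The gain is smaller here because $M$ is close to $H^2$.

### 5.2. *Worst-case problems*

We call a problem *$M$-regular* if its perturbations choose a uniformly random neighbour in a connected simple $M$-regular graph on $\mathcal R$. Such a problem satisfies the symmetry and connectivity conditions of ref. 4, and $M$ is the chain length prescribed there.

**Theorem 2**

*Let $\theta>0$, and let the algorithm be stopped only by eq. (5). There is a constant $c'>0$, depending on $\delta$ and $\theta$, with the following property. For all sufficiently large $h$, and in each case below, there is an $M$-regular problem with $h/2\le H\le h$ for which the stated bound holds with a probability that tends to $1$ as $h\to\infty$.*

*(a) Let $h^{1/2}\le M\le h^{2-\theta}$. For a specified initial configuration and any $\beta_0\ge\Delta$,*

$$n\ge c'(MH)^{1/3}\ln^{2/3}H . \tag{22}$$

*(b) Let $M$ be as in (a), and let $1/\varepsilon\le\min\{M^2/h,\ h^2/M\}$. For a uniformly random initial configuration and $\beta_0=1$,*

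$$n\ge c'(MH/\varepsilon)^{1/3}. \tag{23}$$

*(c) Let $h^{1/2}\le M\le e^{h/4}$. For a specified initial configuration and any $\beta_0\ge\Delta$,*

$$n\ge c'\min\{(MH)^{1/3},\ H/\ln H\}. \tag{24}$$

*Proof*

We apply the theorem of the appendix, with its constant $c_0$. In each case we verify eq. (A1), the bound $H\le h$, and the inequality $2e^{4aK/L}<1/\beta_f$. It then follows that $n>K$ with probability at least $1-1/K$. Below, $\lambda>0$ is a sufficiently small constant, and $h$ is large in terms of $\lambda$.

(a) Use type I with

$$m=M/8,\qquad L=\lceil(Mh/\ln h)^{1/3}\rceil,\qquad K=\lfloor\lambda L\ln h\rfloor .$$

The bounds on $M$ give $L/m\to0$ and $m\ln K/L^2\to0$, so eq. (A1) holds. Moreover $L+KL^2/m=O(\lambda h)$, so $H\le h$. Finally,

$$1/\beta_f\ge h/(2L)\ge h^{\theta/3}>2h^{4a\lambda}\ge2e^{4aK/L}.$$

(b) Use type II with $m=M/8$ and $L=K=\lceil\lambda(Mh/\varepsilon)^{1/3}\rceil$. The condition on $\varepsilon$ gives $L\le1+\lambda\min\{M,h\}$, and again $m\ln K/L^2\to0$. Hence eq. (A1) holds and $H\le h$. Since $\Delta=O(\lambda^3h/\varepsilon)$, we have $\beta_f=O(\lambda^3)$, so that $1/\beta_f>2e^{4a}$.

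(c) Use type I with

$$m=\min\Big\{\frac M8,\ \Big(\frac{\lambda^2}{c_0}\Big)^3\frac{h^2}{\ln^3h}\Big\},\qquad L=K=\lceil\lambda(mh)^{1/3}\rceil .$$

Then $L\le1+4\lambda m$, $c_0m\ln h\le L^2$ and $L=o(h)$, so eq. (A1) holds. Also $KL^2/m=O(\lambda^3h)$, so $H\le h$. Finally, $1/\beta_f\ge h/(2L)\to\infty$. ∎

In the range of (b), the last term of eq. (16) is at most $(MH/\varepsilon)^{1/3}$. Parts (a) and (b) therefore show that in this range eq. (16) is optimal up to a constant factor, jointly in $M$, $H$ and $\varepsilon$. For fixed $\varepsilon$, part (c) shows that theorem 1 is optimal within a factor $O(\ln H)$ for longer chains as well.

## 6. Summary and conclusions

We have analysed the decrement rule of Aarts and Van Laarhoven with measured standard deviations and with the cut-off of eq. (5). For fixed $\delta$ and $\varepsilon$, the conclusions are:

(i) With high probability, the number of steps is $o(H)$ for every problem with $M=o(H^2)$, however slowly its chains mix.

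(ii) For $H^{1/2}\le M\le H^{2-\theta}$, the worst case is of order $(MH)^{1/3}\ln^{2/3}H$.

(iii) For $M$ proportional to $H$, the correct exponent of $H$ is $2/3$. It lies strictly between the exponent $1$ of ref. 4 and the exponent $1/2$ available with equilibrium samples.

Like the theorem of ref. 4, these results say nothing about the cost of the final configuration. The worst-case problems are built for the purpose. We do not know whether the exponent $2/3$ is attained by a natural family, such as quadratic functions of binary variables.

## Appendix

We construct a long path along which the cost rises and falls like a sawtooth. Each tooth is tuned to one value of $\beta$. If the walk gets ahead of the cooling it slows down, and this keeps the two in step. Search graphs tuned to a prescribed temperature were used for a different purpose by Blum, Dan and Seddighin ¹⁵).

**Theorem**

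*There is a constant $c_0$ with the following property. Let the positive integers $K\ge4$, $L$, $M$ and the real numbers $m$, $h$ satisfy*

$$c_0L\le m\le M/8,\qquad c_0\,m\ln K\le L^2,\qquad\ln M\le h/4 . \tag{A1}$$

*Then there are $M$-regular problems of the following two types.*

*Type I has $\Delta=L$ and $h/2\le H\le3h/4+O(L+KL^2/m)$. It is started from a specified configuration, with any $\beta_0\ge\Delta$.*

*Type II has $\Delta=O(L^3/m)$ and $h/2\le H\le3h/4+O(L)$. It is started from a uniformly random configuration, with $\beta_0=1$.*

*For both types, $b_K\le2e^{4aK/L}$ with probability at least $1-1/K$.*

*Proof*

The proof has four stages: (i) the layers, (ii) the graph, (iii) the motion during one chain, and (iv) the induction over the chains. Put

$$\rho=\frac mM,\qquad v=\frac{100L}m,\qquad\gamma=\frac a{10L}. \tag{A2}$$

In this proof, $o(1)$ denotes a quantity that tends to $0$ as $c_0\to\infty$, uniformly under eq. (A1). In particular $v=o(1)$. Also $1/L=o(v)$, because $vL\ge100c_0\ln K$.

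(i) The configurations are arranged in layers $l=0,\dots,200L(K+1)$. Link $l$ joins layers $l$ and $l+1$ and belongs to tooth $r=\lfloor l/(2L)\rfloor$. It is *rising* if $\lfloor l/L\rfloor$ is even, and *falling* otherwise. A *slope* is a maximal run of rising links or of falling links.

For type I, let $\kappa=1$ and $w_r=0$. For type II, let $\kappa=0$, $w_0=2v$ and $w_r=v$ for $r\ge1$. For link $l$ in tooth $r$, define

$$d_l=e^{-\gamma r}(\pm1-w_r),\qquad b_r^*=e^{\gamma r}-\kappa, \tag{A3}$$

with the plus sign on rising links. Layer $l$ has cost $C_l$ and contains $\lceil e^{S_l}\rceil$ vertices, where

$$C_0=0,\quad C_{l+1}=C_l+d_l,\qquad S_0=\frac h2+L,\quad S_{l+1}=S_l+b_r^*d_l+v . \tag{A4}$$

For type I we have

$$C_l=e^{-\gamma r}\operatorname{dist}(l,2L\mathbb Z),\qquad S_l=S_0+vl+b_r^*C_l .$$

Thus $\Delta=L$ and $h/2\le S_l\le h/2+O(L+KL^2/m)$. We start in layer $L$.

For type II we have $\Delta\le L+4Lv/(1-e^{-\gamma})=O(L^3/m)$. The increments of $S$ are $\pm1-v$ in tooth $0$ and $\pm1$ afterwards. Hence $h/2\le S_l\le h/2+2L$.

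In type II, every later peak of $S$ lies $vL$ below the first peak $S_L$, and the layer sizes decrease geometrically on both sides of each peak. A uniformly random vertex therefore lies in a layer between $L/2$ and $3L/2$, except with probability

$$O(e^{-L/3}+Ke^{-vL})\le\frac1{2K}. \tag{A5}$$

(ii) The intended forward and backward perturbation probabilities on link $l$ are

$$p_l^+=\rho\exp\big(v+b_r^*(d_l)_+\big),\qquad p_l^-=\rho\exp\big(b_r^*(-d_l)_+\big). \tag{A6}$$

Both are at most $3\rho$, and $e^{S_l}p_l^+=e^{S_{l+1}}p_l^-$.

Join layers $l$ and $l+1$ by a simple bipartite graph with $\lceil Me^{S_l}p_l^+\rceil$ edges, chosen to minimize the sum of the squared degrees. On each side the degrees then differ by at most $1$, since otherwise moving an edge would reduce the sum. As $e^{S_l}\ge M^2$ for all $l$, the degrees are $Mp_l^++O(1)$ in layer $l$ and $Mp_l^-+O(1)$ in layer $l+1$.

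Add a cycle through each layer. The graph is now connected, and all its degrees are at most $6m+O(1)\le M-2$.

To make it regular, take $2M$ disjoint copies of this graph. For each vertex of degree $d$, join its $2M$ copies by a connected $(M-d)$-regular circulant graph. This defines an $M$-regular problem. Its size is

$$|\mathcal R|=2M\sum_l\lceil e^{S_l}\rceil .$$

Since $\ln M\le h/4$ and $\ln K\le L$, the stated bounds on $H$ follow.

At the value $b$, the probabilities of crossing link $l$ forwards from any configuration in layer $l$, and backwards from any configuration in layer $l+1$, are respectively

$$\rho\exp\big(v+(b_r^*-b)(d_l)_+\big)+O(1/M),\qquad\rho\exp\big((b_r^*-b)(-d_l)_+\big)+O(1/M). \tag{A7}$$

(iii) Let $l_t$ be the layer after $t$ rearrangements of a given chain. Write $l_t-l_0$ as the sum of the conditional mean increments and a martingale $N_t$. The increments of $N_t$ are at most $2$ in absolute value, and their conditional variances sum to at most $7m$. Under these two conditions, Freedman's inequality ¹⁶) states that

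$$\Pr\Big\{\max_{t\le M}|N_t|\ge\xi\Big\}\le2\exp\Big(-\frac{\xi^2}{14m+4\xi/3}\Big).$$

For $\xi=c_0^{-1/4}L=o(L)$ and large $c_0$, this is at most $2K^{-3}$. Combining this with eq. (A5), we obtain an event of probability at least $1-1/K$ on which the initial layer lies in $[L/2,3L/2]$ and $\max_t|N_t|<\xi$ in each of the first $K$ chains. The rest of the proof is deterministic on this event.

Let $r_k=\lfloor l_0/(2L)\rfloor$, where $l_0$ is the layer in which chain $k$ starts. The lead of the walk over the cooling is measured by

$$s_k=\frac{\gamma r_k-\ln z_k}v,\qquad z_k=b_k+\kappa . \tag{A8}$$

Our induction hypothesis for chain $k$ is

$$-0.1\le s_k\le0.9,\qquad L/2\le l_0\le3L/2+200Lk . \tag{A9}$$

It holds for $k=0$, because $r_0=0$ and $1\le z_0\le1+1/L$.

Assume eq. (A9) for some $k<K$. In the range of layers $[l_0-L/4,\ l_0+195L]$ we have $|r-r_k|\le100$. Consequently

$$(b_r^*-b_k)|d_l|=\big(1-e^{-vs_k-\gamma(r-r_k)}\big)(1+O(v))=v\,(s_k+o(1)).$$

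By eq. (A7) and $\rho v=100L/M$, the conditional mean increment of $l_t$ in this range is $(L/M)(V+o(1))$, where

$$V=\begin{cases}100(1+s_k)&\text{inside a rising slope},\\100(1-s_k)&\text{inside a falling slope},\\100&\text{at a multiple of }L .\end{cases} \tag{A10}$$

These values lie between $10$ and $190$. For $t<t'$, up to the first exit from the range, we thus have

$$\frac{9L(t'-t)}M-2\xi\le l_{t'}-l_t\le\frac{191L(t'-t)}M+2\xi . \tag{A11}$$

It follows that no exit occurs, and that $8L\le l_M-l_0\le192L$. This proves the second part of eq. (A9) for chain $k+1$.

By eq. (A11), the first and last visits to any multiple of $L$ are $o(M)$ rearrangements apart. Fewer than $200$ multiples are visited. Between these short periods the walk stays inside a single slope, where $V$ is constant. Hence, uniformly in $t$,

$$l_t/L=\phi(t/M)+o(1). \tag{A12}$$

Here $\phi$ starts at $l_0/L$ and moves with speed $100(1+s_k)$ on the intervals $(2r,2r+1)$, and with speed $100(1-s_k)$ on the intervals $(2r+1,2r+2)$.

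(iv) The path $\phi$ traverses a tooth in time $1/(50(1-s_k^2))$. By eq. (A12),

$$\big|r_{k+1}-r_k-50(1-s_k^2)\big|\le2 . \tag{A13}$$

Up to an additive constant, the cost after $t$ rearrangements is

$$Le^{-\gamma r_k}\big(\operatorname{dist}(\phi(t/M),2\mathbb Z)+o(1)\big).$$

Each slope takes $\phi$ a time of at most $1/10$, and at most two slopes are traversed incompletely. Complete slopes therefore fill at least $4/5$ of the time interval $[0,1]$. On each of them, $\operatorname{dist}(\phi,2\mathbb Z)$ is uniformly distributed on $[0,1]$.

The variance of this distance over the whole time interval is thus at least $\frac45\cdot\frac1{12}=\frac1{15}$. It is at most the mean square deviation from $\frac12$, which does not exceed $\frac45\cdot\frac1{12}+\frac15\cdot\frac14<\frac18$. Since $z_ke^{-\gamma r_k}=1+o(1)$, we obtain

$$15^{-1/2}-o(1)\le\frac{z_k\sigma_k}L\le8^{-1/2}+o(1).$$

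For large $c_0$, eq. (4) now gives

$$\frac{2a}L\le\ln\frac{z_{k+1}}{z_k}\le\frac{4a}L . \tag{A14}$$

By eq. (A8),

$$v(s_{k+1}-s_k)=\frac a{10L}(r_{k+1}-r_k)-\ln\frac{z_{k+1}}{z_k}.$$

If $s_k\le0.2$, eq. (A13) gives $r_{k+1}-r_k\ge46$, and so $s_{k+1}\ge s_k$. If $s_k\ge0.8$, it gives $r_{k+1}-r_k\le20$, and so $s_{k+1}\le s_k$. In every case $|s_{k+1}-s_k|=O(1/(vL))=o(1)$. This proves the first part of eq. (A9) for chain $k+1$.

Thus eq. (A14) holds for all $k<K$, and

$$b_K\le z_K\le z_0e^{4aK/L}\le2e^{4aK/L}.\qquad∎$$
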